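# Censored Quantile Regression with Many Controls and No Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many controls a censored regression can contain when their coefficients are not sparse and the error distribution is unknown. The errors are either independent of the regressors, or symmetric and arbitrarily heteroskedastic. Over designs with $N$ observations, $p$ controls and leverage of order $p/N$, the minimax error for the treatment coefficient is of order $N^{-1/2}+\exp\{-\Theta(N/p)\}$. The boundary for $\sqrt N$-inference is therefore $p\asymp N/\log N$. Below it, I construct an asymptotically normal estimator that needs no model for the censoring probability and no smoothness of the error density. When $p$ is proportional to $N$, no estimator is uniformly consistent, although least squares on the latent outcome would converge at the $\sqrt N$-rate.

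## 1 Introduction

Empirical work often combines a censored outcome, such as top-coded earnings or household wealth, with a long list of controls. Without censoring, the list may be very long. Least squares removes the controls exactly, and the treatment coefficient can be estimated at the $\sqrt N$-rate even if the number of controls $p$ is proportional to the sample size $N$. Censoring destroys this partialling out. Hong (2023) documents the problem in a simulation with independent normal errors and $(N,p)=(500,300)$, where the estimator of Buchinsky and Hahn (1998) is visibly biased. The remedy proposed there assumes approximate sparsity, which is hard to defend for controls such as group effects and their interactions. Is the bias a defect of particular estimators, or does censoring itself limit the number of controls?

I show that there is a limit, and I find its order. Let $h$ bound the leverage of the observations, so that $h\asymp p/N$ in a balanced design. Under independence or under symmetry of the errors, the minimax error $R_N(h)$ for the treatment coefficient satisfies
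$$
c\,\big(N^{-1/2}+e^{-C/h}\big)\;\le\; R_N(h)\;\le\; C\,\big(N^{-1/2}+e^{-c/h}\big).
$$
Thus $\sqrt N$-inference is possible with $cN/\log N$ dense controls and impossible with $CN/\log N$. The exponential term is a failure of identification: two values of the treatment coefficient generate exactly the same data once the other coefficients are suitably mixed. This occurs even if the error distribution is known and every conditional quantile of interest lies above the censoring point.

The upper bound comes from a score whose whole path, as a function of the parameter, is symmetric near the truth. The symmetry cancels the bias from the estimated controls at all orders. It fails only when a fitted index moves a fixed distance from its true value, which happens with probability of order $e^{-c/h}$. A preliminary estimator is used at most to choose trimming levels, so it needs accuracy of order $(\log N)^{-1/2}$ instead of $o(N^{-1/4})$.

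### 1.1 Literature review

Semiparametric censored regression has been developed for fixed $p$ under quantile restrictions (Powell, 1986a; Buchinsky and Hahn, 1998), symmetry (Powell, 1986b) and independence (Honoré and Powell, 1994). The idea of trimming to restore symmetry comes from this literature, and my scores modify those of Powell (1986b) and Honoré and Powell (1994). Honoré (1992) eliminates one-way fixed effects in short panels; see also Chetverikov, Sørensen and Honoré (2026). His argument compares observations with the same nuisance index, and a general design has no such pairs.

High-dimensional treatments of fixed censoring, including Müller and van de Geer (2016), Bradic and Guo (2016) and Hong (2023), rely on sparsity. For uncensored outcomes, Cattaneo, Jansson and Newey (2018) cover least squares with proportionally many controls. The study of M-estimators through leverage goes back to Huber (1973). Lei, Bickel and El Karoui (2018) obtain fixed-design normality from Poincaré-type inequalities and use symmetry to remove the bias. My upper bound shares these two ideas. Their theorem requires a strongly convex loss, whereas the scores here must be flat on the censored region.

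Bonhomme, Jochmans and Weidner (2026) construct scores that are orthogonal to any fixed order, in models with a specified likelihood. In panels, each order allows the number of units to grow as a fixed power of the number of periods. The boundary found here corresponds to logarithmically many observations per control, with no likelihood and no panel structure. The closest precedents for the lower bound concern discrete outcomes: the failure of identification in Chamberlain (2010), and the exponentially shrinking bounds on average effects in Chernozhukov, Fernández-Val, Hahn and Newey (2013). Matching the moments of two priors is a standard technique; see Cai and Low (2011).

This paper contributes the minimax rate and an inference procedure that works up to the order of the boundary. To my knowledge, neither was available for censored regression with dense controls. The lower bound applies a fortiori under a quantile restriction alone. The upper bounds need independence or symmetry, which Hong (2023) does not impose.

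### 1.2 Plan of the paper

Section 2 describes the model and the designs. Section 3 constructs the estimator and states the results. Section 4 concludes. All proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the positive semidefinite order, and $u_+=\max(u,0)$. The positive constants $c$ and $C$ may change between lines. They depend on the constants in the stated conditions, but never on $N$, $p$, $h$ or the design. For simplicity, $N$ is a multiple of four.

## 2 Censored quantile regression model

### 2.1 Two restrictions on the errors

For $\tau\in(0,1)$, let
$$
y_i=\max(y_i^*,0),\qquad y_i^*=m_i+\epsilon_i,\qquad m_i=\alpha+d_i\theta+x_i'\beta ,\tag{1}
$$
where $d_i$ is the treatment and $x_i\in\mathbb R^p$ contains the controls. Write $w_i=(d_i,x_i')'$. Given the regressors, the errors are independent and have $\tau$-quantile zero. The target $\theta$ is the effect of the treatment on the latent quantile. I consider two models.

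* **Model I (independence).** The errors have a common unknown distribution that does not depend on the regressors.
* **Model S (symmetry).** $\tau=1/2$ and each $\epsilon_i$ is symmetric about zero. Its distribution is unknown and may vary arbitrarily with $i$.

### 2.2 High-dimensional setting

The regressors are fixed unless stated otherwise. Let $\mathcal D_N(h)$ be the set of full-rank designs $(1,d_i,x_i')_{i\le N}$ such that

1. every diagonal element of the hat matrix is at most $h$;
2. the residual sum of squares from regressing $d$ on $(1,x)$ is at least $N$.

The second requirement fixes the units of $d$. The first implies $p+2\le hN$, because the hat matrix has trace $p+2$. Nothing else is assumed about the design or about the dependence of $d$ on $x$.

If $y^*$ were observed and the error variances were bounded, least squares would have error $O(N^{-1/2})$ on $\mathcal D_N(h)$ for every $h\le1$. The examples behind the lower bound have bounded variances, so the additional term in the rate is due to censoring alone.

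## 3 The reflection estimator

### 3.1 The reflection-symmetric score

I divide the data into independent units $k=1,\dots,n$. Each unit has a regressor $z_k$ and a nonincreasing score $\psi_k:\mathbb R\to\mathbb R$. The estimator of a vector $\gamma$, whose first coordinate is $\theta$, solves
$$
\sum_{k=1}^n z_k\,\psi_k(z_k'\hat\gamma)=0. \tag{2}
$$
This is the first-order condition of a convex program. Fix $\delta>0$ and put $g_k(u)=\psi_k(z_k'\gamma+u)$.

**Definition 1.** *The score satisfies the reflection condition if the random functions $u\mapsto g_k(u)$ and $u\mapsto-g_k(-u)$ on $[-\delta,\delta]$ have the same distribution.*

In Model I, the units are disjoint pairs $(i,j)$ of observations. Set $\gamma=(\theta,\beta')'$, $z_k=(w_i-w_j)/2$ and
$$
\psi_k(t)=\phi(y_i-t-\ell_k)-\phi(y_j+t-\ell_k),\qquad \phi(u)=\frac{u_+^2}{1+u_+^2}, \tag{3}
$$
where $\ell_k$ is a trimming level. In Model S, the units are single observations. Set $\gamma=(\theta,\beta',\alpha)'$, $z_k=(w_k',1)'$ and
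$$
\psi_k(t)=\iota_k\,\chi(y_k-t),\qquad \chi(u)=\int_0^u(3\delta-|v|)_+\,dv, \tag{4}
$$
where $\iota_k\in\{0,1\}$ selects the observation.

**Lemma 1.** *Let $\ell_k$ and $\iota_k$ be nonrandom. The score (3) satisfies the reflection condition if $\ell_k\ge|z_k'\gamma|+\delta$. The score (4) satisfies it if $\iota_k=0$ or $m_k\ge4\delta$.*

The classical trimmed estimators move the trimming point with the trial parameter, which gives symmetry at $u=0$. Holding it fixed, with a margin, gives symmetry on an interval.

Pairing must preserve the information in the design. Let $G=\sum_kz_kz_k'$ and $G_0=\sum_i(w_i-\bar w)(w_i-\bar w)'$, where $\bar w$ is the sample mean.

**Lemma 2.** *Every design in $\mathcal D_N(h)$ with $h\le1/12$ has a pairing for which $G\succeq G_0/24$. Matching the first half of the sample to a uniformly random permutation of the second half gives such a pairing with probability at least $1-Ne^{-c/h}$.*

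### 3.2 Estimation algorithm

Step 1-1 is for a fixed design with a known bound $B$ on $|m_i|$. Step 1-2 is the alternative for a random design.

**Algorithm**

* **1-1.** In Model I, choose a pairing with $G\succeq G_0/24$ and set $\ell_k=B+\delta$. In Model S, set $\iota_k=1$. In both, subtract the penalty $\pi(t)=\operatorname{sign}(t)(|t|-B-\delta)_+$ from $\psi_k(t)$.
* **1-2.** On the first half of the sample, compute Powell's (1986a) estimator over the ball of radius $B$. Let $\tilde m_i$ be its fitted indices on the second half, and form the units from that half. In Model I, pair consecutive observations and set $\ell_k=|\tilde m_i-\tilde m_j|/2+2\delta$. In Model S, set $\iota_k=1\{\tilde m_k\ge5\delta\}$.
* **2.** Let $\hat\gamma$ be the solution of (2) with the smallest norm, and let $\hat\theta$ be its first coordinate.
* **3.** With $\hat H=-\sum_k\psi_k'(z_k'\hat\gamma)z_kz_k'$, compute
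$$
\hat\sigma^2=\Big[\hat H^{-1}\Big(\sum_k\psi_k(z_k'\hat\gamma)^2z_kz_k'\Big)\hat H^{-1}\Big]_{11}.
$$

Any quantity left undefined by these steps may be given an arbitrary value.

**Comment 1. Computation.** The penalty guarantees that (2) has a solution after Step 1-1. The first part of Lemma 2 is an existence statement. A random pairing suffices when $h\le c/\log N$, the range used for inference.

**Comment 2. The preliminary estimator.** Powell's estimator requires nonconvex optimization. The proof uses only that $\max_i|\tilde m_i-m_i|\le\delta$ with probability tending to one. Any estimator computed on the first half with this property can replace it.

### 3.3 Asymptotic properties

#### 3.3.1 Regularity conditions

Fix $\delta>0$, $B>4\delta$ and $\kappa>0$. An error has *density at least $\kappa$* on an interval if every Borel subset has probability at least $\kappa$ times its Lebesgue measure. No smoothness, upper bound or moment is required.

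*Condition B (bounded indices).* In Model I, $|m_i|\le B$ for all $i$, and the error has density at least $\kappa$ on $[-\delta,2B+4\delta]$. In Model S, $4\delta\le m_i\le B$ for all $i$, and each error has density at least $\kappa$ on $[-\delta,\delta]$.

*Condition P (random design).* The $(w_i,\epsilon_i)$ are i.i.d. With $\tilde w_i=(w_i',1)'$:

1. $\|(\theta,\beta',\alpha)\|\le B$, and $E\exp\{(a'\tilde w_i)^2/B^2\}\le2$ for every unit vector $a$;
2. $E[\tilde w_i\tilde w_i'1\{m_i\ge6\delta\}]\succeq\kappa I$;
3. given $w_i$, the error has density at least $\kappa$ on $[-\delta,\delta]$.

Condition P(2) is Powell's rank condition. It allows the conditional quantile to be censored for a large, unknown part of the population.

#### 3.3.2 Main results

For either model, define
$$
R_N(h)=\sup_{\mathcal D_N(h)}\ \inf_{\check\theta}\ \sup\ E|\check\theta-\theta|.
$$
The infimum is over all estimators. The inner supremum is over coefficients and error distributions satisfying Condition B. For the lower bounds, $\kappa$ is taken smaller than a constant depending on $(B,\delta,\tau)$.

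**Theorem 1.** *In both models, for all large $N$ and $N^{-1/3}\le h\le c$,*
$$
c\,\big(N^{-1/2}+e^{-C/h}\big)\le R_N(h)\le C\,\big(N^{-1/2}+e^{-c/h}\big).
$$
*The estimator using Step 1-1 satisfies the upper bound for every $N$ and every $h\le c$.*

The next result is the source of the exponential term.

**Theorem 2.** *Let $\sqrt N\le p\le N/4$. In each model there are a design in $\mathcal D_N(360p/N)$ with $p$ controls, a number $\theta_1\ge e^{-CN/p}$, and two priors such that:*

1. *both priors are supported on processes that satisfy Condition B and have $m_i\ge4\delta$ for all $i$;*
2. *$\theta=0$ under the first prior and $\theta=\theta_1$ under the second;*
3. *$(y_1,\dots,y_N)$ has exactly the same distribution under both.*

*In Model I, all these processes share one error distribution. In Model S, the controls are group dummies and the errors are uniformly bounded.*

Hence every estimator misses by at least $\theta_1/2$ with probability at least $1/2$ under some process. The third result provides inference below the boundary.

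**Theorem 3.** *(a) Suppose that Condition B holds, the design is in $\mathcal D_N(h)$ with $h\le c$, and Step 1-1 is used. Then*
$$
\sup_t\Big|P\Big(\frac{\hat\theta-\theta}{\hat\sigma}\le t\Big)-\Phi(t)\Big|+P\big(\hat\sigma>CN^{-1/2}\big)\le C\big(h^{1/3}+Ne^{-c/h}\big).
$$
*(b) Suppose that Condition P holds, $p\le cN/\log N$, and Step 1-2 is used. Then the left side tends to zero, uniformly over the processes satisfying these conditions.*

Theorems 2 and 3 immediately give the boundary.

**Corollary 1.** *Fix $L\ge360$. Consider designs with $p$ controls in $\mathcal D_N(Lp/N)$, under Condition B.*

1. *If $p\le cN/\log N$, the interval $\hat\theta\pm\Phi^{-1}(1-\xi/2)\hat\sigma$ has length $O_P(N^{-1/2})$, and its coverage tends to $1-\xi$ uniformly.*
2. *If $CN/\log N\le p\le N/4$, every estimator has worst-case mean absolute error at least $N^{-1/4}$ for large $N$.*
3. *If $p/N$ converges to a number in $(0,1/4)$, no estimator is uniformly consistent.*

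The proof of Theorem 2 for Model I uses exponential errors and one treated observation per group. Appendix A.6 shows that inconsistency at proportional $p$ persists when half of each group is treated, and for error distributions arbitrarily close to the normal.

## 4 Conclusion

Censoring lowers the number of dense controls compatible with uniform $\sqrt N$-inference from order $N$ to order $N/\log N$. Up to that order, independence or symmetry of the errors can replace sparsity and a model for the censoring probability. Beyond it, further restrictions are unavoidable. The lower bound is a worst-case statement, so particular designs or error distributions may be easier. I have not determined the constant in the exponent, and I do not claim that the estimator is efficient.

# Appendix

## Notation and cited results

For $\zeta\in\{-1,1\}^n$, let $\zeta^k$ be $\zeta$ with its $k$th sign reversed. Put $|\nabla f|^2=\sum_k\{f(\zeta^k)-f(\zeta)\}^2$.

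**(F1)** (Boucheron, Lugosi and Massart, 2013, Chapters 3 and 5.) For uniform $\zeta$, $\operatorname{Var}f\le E|\nabla f|^2/4$. If $|\nabla f|\le L$ everywhere, then $P(|f-Ef|>t)\le2e^{-t^2/L^2}$.

**(F2)** (Tropp, 2012, Lemmas 3.4 and 5.8.) Let $X_k$ be independent $q\times q$ matrices with $0\preceq X_k\preceq bI$ and $\sum_kEX_k\succeq\mu I$. Then $E\operatorname{tr}\exp(-\sum_kX_k/b)\le qe^{-(1-1/e)\mu/b}$. Hence the expected number of eigenvalues of $\sum_kX_k$ below $\mu/2$ is at most $qe^{-\mu/(8b)}$.

**(F3)** (Marcus, Spielman and Srivastava, 2018, 2022.) Let $A_1,A_2$ be symmetric $N\times N$ matrices with $A_j\mathbf1=a_j\mathbf1$. Let $\mathcal G_j(x)$ be the average of $1/(x-\lambda)$ over the eigenvalues $\lambda$ of $A_j$ on $\mathbf1^\perp$.

* For some permutation matrix $P$, $\lambda_{\max}(A_1+PA_2P')$ is at most the largest root of the characteristic polynomial averaged over all $P$.
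* This average is $(x-a_1-a_2)$ times the finite free additive convolution of the two characteristic polynomials on $\mathbf1^\perp$.
* If $x_j$ exceeds the eigenvalues of $A_j$ on $\mathbf1^\perp$ and $\mathcal G_j(x_j)\le w$ for $j=1,2$, the largest root of the convolution is at most $x_1+x_2-1/w$.

**(F4)** (Mackey et al., 2014, Corollary 10.3.) Let $(A_{ij})_{i,j\le n}$ be symmetric $q\times q$ matrices with sum zero, $\|A_{ij}\|\le b$ and $\|n^{-1}\sum A_{ij}^2\|\le v$. For a uniform permutation $\varpi$,
$$
P\Big\{\lambda_{\max}\Big(\sum_iA_{i\varpi(i)}\Big)\ge t\Big\}\le q\exp\{-t^2/(12v+4\sqrt2\,bt)\}.
$$

## A Proof of the theoretical results

### A.1 Proof of Lemma 1

Let $t=z_k'\gamma+u$ with $|u|\le\delta$. In Model I, $|t|\le\ell_k$. If an outcome is censored, the corresponding argument of $\phi$ is nonpositive whether $y$ or $y^*$ is used. Therefore, with $\bar m=(m_i+m_j)/2$,
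$$
g_k(u)=\phi(\bar m-\ell_k+\epsilon_i-u)-\phi(\bar m-\ell_k+\epsilon_j+u). \tag{5}
$$
Exchanging $\epsilon_i$ and $\epsilon_j$ turns $g_k(u)$ into $-g_k(-u)$.

In Model S with $\iota_k=1$, we have $t\ge3\delta$. Since $\chi$ is constant on $(-\infty,-3\delta]$, $g_k(u)=\chi(\epsilon_k-u)$. Since $\chi$ is odd, changing the sign of $\epsilon_k$ gives $-g_k(-u)$. ∎

### A.2 Proof of Lemma 2

Let $A_1$ project onto the span of the centered regressors. Let $A_2$ project onto the vectors that are constant within $\{1,2\},\{3,4\},\dots$. Then $a_1+a_2=1$. On $\mathbf1^\perp$, the fractions of unit eigenvalues are at most $1/12$ and $1/2$. Thus $\mathcal G_1(13/12)\le2$ and $\mathcal G_2(4/3)\le2$. By (F3), $A_1+PA_2P'\preceq(23/12)I$ for some $P$. For the pairing defined by $P$ and any $v$ in the range of $A_1$,
$$
\tfrac12\sum_{\text{pairs}}(v_i-v_j)^2=v'(I-PA_2P')v\ge\|v\|^2/12 .
$$
This is $G\succeq G_0/24$.

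For the second claim, normalize so that $\bar w=0$ and $G_0=I$. Then $\|w_i\|^2\le h$. For $i$ in the first half and $j$ in the second, put $A_{ij}=w_iw_j'+w_jw_i'$, so that $4G=I-\sum_iA_{i\varpi(i)}$. The two halves have opposite means, so the average $\bar A$ of the $A_{ij}$ is negative semidefinite. Moreover, $\|A_{ij}-\bar A\|\le4h$ and
$$
n^{-1}\sum(A_{ij}-\bar A)^2\preceq n^{-1}\sum A_{ij}^2\preceq2hI.
$$
Apply (F4) to $A_{ij}-\bar A$ with $t=1/2$. ∎

### A.3 Consequences of the reflection condition

#### A.3.1 Assumption

Replace $z_k$ by $G^{-1/2}z_k$ and $\gamma$ by $G^{1/2}\gamma$. Then $\hat\theta-\theta=s\,a'(\hat\gamma-\gamma)$ for a unit vector $a$, where $s^2=(G^{-1})_{11}$. After this normalization, $\|\sum_kz_kb_k\|\le\|b\|$ for every $b\in\mathbb R^n$. Define the curvature $\mu_k=\min_{|u|\le\delta}\{-g_k'(u)\}$.

**Condition R.** The $z_k$ are nonrandom, $\sum_kz_kz_k'=I$ and $\|z_k\|^2\le h$. Moreover:

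1. the scores are independent, continuous and nonincreasing, and satisfy the reflection condition;
2. on $[-\delta,\delta]$, $|g_k|\le K$, $|g_k'|\le K$, and $g_k'$ is $K$-Lipschitz;
3. $\sum_kE[\mu_k]z_kz_k'\succeq\kappa_1I$ and $\sum_kE[g_k(0)^2]z_kz_k'\succeq\kappa_1I$, with $\kappa_1>0$.

I verify this under Condition B and Step 1-1. By Lemma 2 in Model I, and directly in Model S, $\|z_k\|^2\le24h$ and $s^2\le24/N$. The factor 24 is absorbed into $h$ below. Since $|z_k'\gamma|\le B$, the penalty vanishes for $|u|\le\delta$. Lemma 1 and the formulas for $\phi$ and $\chi$ give R(1) and R(2).

In Model I, if $\epsilon_i\in[2B+3\delta,2B+4\delta]$, the first argument in (5) lies in $[\delta,2B+4\delta]$, where $\phi'\ge c$. In Model S, if $|\epsilon_k|\le\delta$, then $\chi'(\epsilon_k-u)\ge\delta$. Also, $Eg_k(0)^2$ equals $2\operatorname{Var}\phi(\bar m-\ell_k+\epsilon_i)$ in Model I and $\operatorname{Var}\chi(\epsilon_k)$ in Model S. The density bounds therefore give a constant $\kappa_2>0$ with
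$$
P(\mu_k\ge\kappa_2)\ge\kappa_2,\qquad Eg_k(0)^2\ge\kappa_2\qquad\text{for every }k. \tag{6}
$$
This implies R(3).

#### A.3.2 Equations with random signs

**Lemma 3.** *Let $\sum_kz_kz_k'=I$ and $\|z_k\|^2\le h$. Let $f_k:\mathbb R\to\mathbb R$ be fixed functions with $0\le\mu_k\le-f_k'\le K$, with $f_k'$ $K$-Lipschitz, and with $|f_k(u)+f_k(-u)|\le K$ for all $u$. Let $\Pi\succeq0$ satisfy $\Pi+\sum_k\mu_kz_kz_k'\succeq\kappa_0I$, where $\kappa_0>0$. For uniform signs $\zeta$, put $F_k(u)=\zeta_kf_k(\zeta_ku)$ and let $\Delta(\zeta)$ solve*
$$
\sum_kz_kF_k(z_k'\Delta)=\Pi\Delta .
$$
*If $h\le c$, the following hold for every unit vector $a$, with constants depending only on $K$ and $\kappa_0$.*

*(a) $P(|a'\Delta|>t)\le2e^{-ct^2}$.*

*(b) Suppose $\Pi=0$. Define $u_k=z_k'\Delta$ and*
$$
H=-\sum_kF_k'(u_k)z_kz_k',\quad H_0=-\sum_kf_k'(0)z_kz_k',\quad v_k=z_k'H^{-1}a,\quad v_k^0=z_k'H_0^{-1}a .
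$$
*With $Y^2=\sum_k(u_kv_k^0)^2$, we have $EY^2\le Ch$, $\|v-v^0\|\le CY$, and*
$$
E\Big(a'\Delta-\sum_k\zeta_kv_k^0f_k(0)\Big)^2\le Ch .
$$

*Proof.* The equation is the first-order condition of a strongly concave function, so it has a unique solution. Substitution shows that $\Delta(-\zeta)=-\Delta(\zeta)$. Hence $E\Delta=0$.

**Step 1. Reversing one sign.** Fix $\zeta$, and let $u_j=z_j'\Delta(\zeta)$ and $e_k=\Delta(\zeta^k)-\Delta(\zeta)$. Reversing $\zeta_k$ replaces $F_k(u)$ by $-F_k(-u)$. Subtracting the two equations gives
$$
\sum_jz_j\{F_j(u_j+z_j'e_k)-F_j(u_j)\}-\Pi e_k=t_kz_k, \tag{7}
$$
where $t_k=F_k(u_k+z_k'e_k)+F_k(-u_k-z_k'e_k)$ and $|t_k|\le K$. The inner product of (7) with $e_k$ yields $\kappa_0\|e_k\|^2\le K|z_k'e_k|$. Thus $\|e_k\|\le C\sqrt h$.

Let $H=\Pi-\sum_jF_j'(u_j)z_jz_j'\succeq\kappa_0I$ and $v_j=z_j'H^{-1}a$, so that $\|v\|\le1/\kappa_0$. A Taylor expansion in (7) gives
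$$
a'e_k=-t_kv_k+\sum_jv_j\rho_{jk},\qquad|\rho_{jk}|\le K(z_j'e_k)^2 . \tag{8}
$$

**Step 2. Bounding all reversals together.** Let $L^2=\|\sum_ke_ke_k'\|$, which is finite. Then
$$
\sum_j|\rho_{jk}|\le K\|e_k\|^2\le Ch,\qquad\sum_k|\rho_{jk}|\le KL^2\|z_j\|^2\le KL^2h .
$$
The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Hence $\|(\rho_{jk})\|\le CLh$. In (8), take the Euclidean norm over $k$ and then the supremum over unit $a$. This gives $L\le C+CLh$, so $L\le C$ for $h\le c$. Thus $|\nabla(a'\Delta)|\le C$ at every $\zeta$, and (F1) proves (a).

**Step 3. Linearization.** By (a), $Eu_k^2\le Ch$. The vector $v^0$ does not depend on $\zeta$ and has bounded norm, so $EY^2\le Ch$. Since $F_j'(0)=f_j'(0)$,
$$
H^{-1}a-H_0^{-1}a=H^{-1}\sum_jz_j\{F_j'(u_j)-F_j'(0)\}v_j^0 .
$$
This gives $\|v-v^0\|\le CY$. The remainder $R=a'\Delta-\sum_kv_k^0F_k(0)$ has mean zero. By (8),
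$$
R(\zeta^k)-R(\zeta)=-t_k(v_k-v_k^0)-\{t_k-2F_k(0)\}v_k^0+\sum_jv_j\rho_{jk}.
$$
Here $|t_k-2F_k(0)|\le C(|u_k|+h)$. Therefore $|\nabla R|\le C(Y+h)$, and (F1) gives $ER^2\le Ch$. ∎

#### A.3.3 An auxiliary estimator

Assume Condition R. Extend the restriction of $g_k$ to $[-\delta,\delta]$ to a continuously differentiable function $\bar g_k$ on $\mathbb R$ as follows. Its derivative moves linearly from $g_k'(\pm\delta)$ at $\pm\delta$ to $-K$ at $\pm(\delta+1)$, and equals $-K$ farther out. Then $\bar g_k(u)+\bar g_k(-u)$ is constant for $|u|\ge\delta+1$. So $\bar g_k$ satisfies the conditions on $f_k$ in Lemma 3, with $4K$ in place of $K$.

The extension commutes with reflection. Hence, for independent uniform signs,
$$
(\bar g_k)_{k\le n}\ \overset d=\ \big(\zeta_k\bar g_k(\zeta_k\,\cdot)\big)_{k\le n}. \tag{9}
$$
Reflection leaves $\mu_k$, $g_k'(0)$ and $g_k(0)^2$ unchanged. For a matrix $\Pi$ that is a function of $(\mu_k)_k$, let $\Delta$ solve
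$$
\sum_kz_k\bar g_k(z_k'\Delta)=\Pi\Delta,\qquad u_k=z_k'\Delta . \tag{10}
$$
By (9), probabilities involving $\Delta$ can be computed by inserting random signs and conditioning on $(\bar g_k)_k$. Lemma 3 then applies whenever $\Pi+\sum_k\mu_kz_kz_k'\succeq cI$.

### A.4 Proof of Theorem 1 (upper bound)

In this range of $h$, some fitted indices may leave the region of symmetry and some directions may have no curvature. The proof shows that both effects are exponentially small.

**Step 1. Directions without curvature.** Let $\xi_k=1\{\mu_k\ge\kappa_2\}$ and $S=\sum_k\xi_kz_kz_k'$. By (6), $ES\succeq\kappa_2I$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues below $\kappa_2/2$. Then $\Pi+\sum_k\mu_kz_kz_k'\succeq cI$ always. By (F2), $E\operatorname{rank}\Pi\le ne^{-c/h}$.

Define $\Delta$ by (10). Apply Lemma 3(a) to $a$, to an orthonormal basis of the range of $\Pi$, and to the direction of each $z_k$. This gives
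$$
E|a'\Delta|\le C,\qquad E\|\Pi\Delta\|^2\le Cne^{-c/h},\qquad E\big[u_k^21\{|u_k|>\delta/2\}\big]\le Ce^{-c/h}. \tag{11}
$$
The actual scores, including the penalty, satisfy $|g_k(u)-\bar g_k(u)|\le C|u|1\{|u|>\delta\}$. Consequently,
$$
r:=\sum_kz_kg_k(u_k)=\Pi\Delta+\sum_kz_k\{g_k(u_k)-\bar g_k(u_k)\}
$$
satisfies $E\|r\|^2\le Cne^{-c/h}$.

**Step 2. Comparison with the estimator.** Put $e=\hat\gamma-\gamma-\Delta$ and $\eta_k=z_k'e$. By (2),
$$
e'r=\sum_kD_k,\qquad D_k=\eta_k\{g_k(u_k)-g_k(u_k+\eta_k)\}\ge0 .
$$
The unpenalized score is monotone and $|\pi(t)-t|\le B+\delta$. Therefore
$$
D_k\ge\eta_k^2-2(B+\delta)|\eta_k|\ge\eta_k^2/2-C. \tag{12}
$$
If $\xi_k=1$ and $|u_k|\le\delta/2$, then also $D_k\ge\kappa_2|\eta_k|\min(|\eta_k|,\delta/2)$. Use this when $|\eta_k|\le4(B+\delta)$, and the first inequality in (12) otherwise. It follows that $D_k\ge c\eta_k^2$ for such $k$. Summing gives
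$$
e'r\ge\|e\|^2/2-Cn,\qquad e'r\ge c\,e'Se-C\,\#\{k:|u_k|>\delta/2\}.
$$
The first inequality, and then the second with (11) and the Cauchy–Schwarz inequality, yield
$$
E\|e\|^2\le Cn,\qquad E[e'Se]\le Cne^{-c/h}. \tag{13}
$$

**Step 3. The target direction.** To pass from $e'Se$ to $a'e$, I use the golfing scheme of Gross (2011). Let $J=\lfloor\kappa_2/h\rfloor$. The $\xi_k$ are independent and $P(\xi_k=1)\ge Jh$. So on an enlarged probability space there are i.i.d. Bernoulli$(h)$ variables $\xi_{kj}$, $j\le J$, with $\xi_{kj}\le\xi_k$. The matrices $S_j=\sum_k\xi_{kj}z_kz_k'$ are independent and satisfy
$$
S_j\preceq S,\qquad ES_j=hI,\qquad ES_j^2\preceq2h^2I .
$$
Set $b_0=a$ and $b_j=(I-S_j/(2h))b_{j-1}$. Then $E\|b_j\|^2\le2^{-j}$ and $E[b_{j-1}'S_jb_{j-1}]\le h2^{1-j}$. Since $a=b_J+(2h)^{-1}\sum_jS_jb_{j-1}$,
$$
|a'e|\le\|b_J\|\,\|e\|+\frac{(e'Se)^{1/2}}{2h}\sum_{j\le J}(b_{j-1}'S_jb_{j-1})^{1/2}.
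$$
By the Cauchy–Schwarz inequality and (13),
$$
E|a'e|\le C\sqrt n\,\big(2^{-J/2}+h^{-1/2}e^{-c/h}\big)\le C\sqrt n\,e^{-c'/h}.
$$
Finally, $\hat\theta-\theta=s(a'\Delta+a'e)$ and $s\le CN^{-1/2}$. Together with (11), this proves the bound. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Fixed design

This part uses only Condition R and $s\le CN^{-1/2}$. Let $\mathcal E$ be the event that $\sum_k\mu_kz_kz_k'$ and $\sum_kg_k(0)^2z_kz_k'$ both dominate $\kappa_1I/2$. It is unchanged by reflections, and $P(\mathcal E^c)\le2ne^{-c/h}$ by (F2).

On $\mathcal E$, define $\Delta$ by (10) with $\Pi=0$. By Lemma 3(a), the event $\mathcal E'=\mathcal E\cap\{\max_k|u_k|<\delta\}$ has probability at least $1-Cne^{-c/h}$. On $\mathcal E'$, the vector $\gamma+\Delta$ solves (2). It is the only solution, since the convex objective has a positive definite Hessian near it. In the notation of Lemma 3, on $\mathcal E'$,
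$$
\hat\theta-\theta=s\,a'\Delta,\qquad\hat\sigma=s\hat V,\qquad\hat V^2=\sum_kv_k^2F_k(u_k)^2\le C .
$$
This proves the bound on $\hat\sigma$.

Now use (9), and condition on functions $(\bar g_k)_k$ for which $\mathcal E$ holds. Put $V^2=\sum_k\{v_k^0g_k(0)\}^2$. Then $V^2\ge\kappa_1\|H_0^{-1}a\|^2/2\ge c$ and $\max_k|v_k^0g_k(0)|\le C\sqrt h$. By the Berry–Esseen theorem, the distribution function of $\sum_k\zeta_kv_k^0g_k(0)/V$ is uniformly within $C\sqrt h$ of $\Phi$.

On $\mathcal E'$, the triangle inequality gives $|\hat V-V|\le C\|v-v^0\|+CY\le CY$. By Lemma 3(b) and Chebyshev's inequality, both $|\hat V/V-1|$ and $|R|/V$ are at most $h^{1/3}$ outside a further event of probability at most $Ch^{1/3}$. A rescaling and a shift of this size change $\Phi$ by at most $Ch^{1/3}$. This proves (a).

#### A.5.2 Random design

Put $r_N^2=(p+\log N)/N$. All probability statements below are uniform under Condition P.

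**Step 1. The preliminary estimator.** Let $b_0=(\theta,\beta',\alpha)'$. Powell's loss is $l_b=\rho_\tau(y-(\tilde w'b)_+)$, where $\rho_\tau(u)=(\tau-1\{u\le0\})u$. Since $m_+$ is a conditional $\tau$-quantile of $y$, we have $E[l_b-l_{b_0}\mid w]\ge0$. When $m\ge6\delta$, P(3) improves this to $\frac\kappa2\min\{(\tilde w'(b-b_0))^2,\delta^2\}$.

By P(1) and P(2), there is a constant $M$ such that, for all unit $a$,
$$
E\big[(a'\tilde w)^21\{6\delta\le m\le M,\ |a'\tilde w|\le M\}\big]\ge\kappa/2 . \tag{14}
$$
Hence $E[l_b-l_{b_0}]\ge c\|b-b_0\|^2$ for $\|b\|\le B$.

Since $|l_{b_1}-l_{b_2}|\le|\tilde w'(b_1-b_2)|$, the centered sample loss has sub-Gaussian increments with scale $C\|b_1-b_2\|/\sqrt N$. By Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), its oscillation on a ball of radius $r$ is at most $Cr(\sqrt{p+2}+t)/\sqrt N$ with probability at least $1-2e^{-t^2}$. Apply this with $t=\sqrt{\log N}$ to the balls about $b_0$ with dyadic radii between $N^{-1/2}$ and $4B$. It follows that the minimizer satisfies $\|\tilde b-b_0\|\le Cr_N$ with probability tending to one.

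The second half of the sample is independent of $\tilde b$. By P(1) and a union bound, with probability tending to one,
$$
\max_i|\tilde m_i-m_i|\le Cr_N\sqrt{\log N}\le\delta, \tag{15}
$$
provided the constant in $p\le cN/\log N$ is small enough.

**Step 2. Verification of Condition R.** Condition on the first half and on the remaining regressors, and suppose (15) holds. In Model I, $|z_k'\gamma|+\delta\le\ell_k\le|z_k'\gamma|+3\delta$. In Model S, $1\{m_k\ge6\delta\}\le\iota_k\le1\{m_k\ge4\delta\}$. Thus R(1) and R(2) hold.

Call a unit *good* if each of its observations lies in $A=\{6\delta\le m\le M\}$. For a good pair with $|\epsilon_i|\le\delta$, the first argument in (5) lies in $[\delta,M+2\delta]$. A good observation in Model S is selected. The argument for (6) therefore applies to every good unit.

In the original coordinates, $E[z_kz_k'1\{k\text{ good}\}]\succeq cI$. In Model S this follows from (14). In Model I it follows from (14) and the identity
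$$
E\big[(a'w_i-a'w_j)^21_{A_i}1_{A_j}\big]=2P(A)\min_tE\big[(a'w-t)^21_A\big],
$$
because (14) also gives $P(A)\ge\kappa/2$.

The vectors $z_k$ and $z_k1\{k\text{ good}\}$ are i.i.d. and sub-Gaussian. With probability tending to one, their sample second-moment matrices are within $Cr_N$ of their means, and $\max_k\|z_k\|^2\le C(p+\log N)$ (Vershynin, 2018, Chapters 4 and 6). On this event,
$$
cNI\preceq\sum_{k\text{ good}}z_kz_k'\preceq G\preceq CNI.
$$
So Condition R holds with $h=Cr_N^2$, and $s\le CN^{-1/2}$. Apply A.5.1 conditionally. Its bound tends to zero when the constant in $p\le cN/\log N$ is small enough. ∎

### A.6 Proof of Theorem 2 and of the lower bound in Theorem 1

#### A.6.1 Lemma

**Lemma 4.** *Let $\nu_0$ be uniform on a nondegenerate compact interval $\mathcal I$. There is a constant $C=C(\mathcal I)$ with the following property. If $D\ge1$, $\eta_0=0$ and $|\eta_j|\le e^{-CD}$ for $j\le D$, then some probability measure $\nu_1$ on $\mathcal I$ satisfies*
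$$
\int v^jd\nu_1=(1+\eta_j)\int v^jd\nu_0,\qquad j=0,\dots,D .
$$

*Proof.* Define a linear functional on polynomials of degree at most $D$ by $\Lambda(v^j)=\eta_j\int v^jd\nu_0$. Let $t(v)$ map $\mathcal I$ affinely onto $[0,1]$. The Legendre polynomials
$$
P_r(v)=\sqrt{2r+1}\sum_{j=0}^r\binom rj\binom{r+j}j(-t(v))^j
$$
are orthonormal under $\nu_0$ and bounded by $\sqrt{2r+1}$ on $\mathcal I$. The formula gives $|\Lambda(P_r)|\le C_1^D\max_j|\eta_j|$ for $r\le D$. For large $C$, the function $1+\sum_{r\le D}\Lambda(P_r)P_r$ is therefore nonnegative on $\mathcal I$. Take it as $d\nu_1/d\nu_0$. Then $\int Q\,d\nu_1=\int Q\,d\nu_0+\Lambda(Q)$ for every polynomial $Q$ of degree at most $D$, including $Q=1$. ∎

#### A.6.2 Main result

**Step 1. The design.** Let $T=\lfloor N/(2p)\rfloor-1$, so that $\max\{1,N/(6p)\}\le T\le p$. Form $p$ groups, each with one treated and $T$ untreated observations. For now $d_i$ is binary. Control $b$ equals one for the treated member of group $b$, equals $\omega$ for its untreated members, and is zero elsewhere. Take $\omega=2$ in Model I and $\omega=1$ in Model S. The remaining observations, at least $N/2$ of them, have $w_i=0$.

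For arbitrary coefficients, let $Q=\sum_i(\alpha+d_i\theta+x_i'\beta)^2$. Then $\alpha^2\le2Q/N$, and
$$
\sum_b\{(\theta+\beta_b)^2+T\omega^2\beta_b^2\}\le2Q+2N\alpha^2\le6Q .
$$
Hence $\omega^2\beta_b^2\le6Q/T$ and $\theta^2\le12Q/p$. Every squared index is thus at most $60Q/T$, so the leverage is at most $360p/N$. The residual sum of squares of $d$ is at least $p/12$. Multiplying $d$ by $(12N/p)^{1/2}$ will put the design in $\mathcal D_N(360p/N)$.

Set $\alpha=4\delta$, and restrict $\theta$ and each $\beta_b$ to $[0,(B-4\delta)/2]$. Then every $m_i$ lies in $[4\delta,B]$.

**Step 2. The errors in Model I.** Let $\epsilon+2B$ be exponential with rate $\lambda=-\log(1-\tau)/(2B)$. The $\tau$-quantile of $\epsilon$ is zero, and Condition B holds for small $\kappa$. For $m\le B$ and $t\ge0$,
$$
P(y>t)=(1-\tau)e^{\lambda m}e^{-\lambda t}.
$$
The law of the censored outcome is therefore an affine function of $e^{\lambda m}$.

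**Step 3. The errors in Model S.** For $r\in\{1,2\}$ and $m\in[0,B]$, let $y^*$ have a density that is symmetric about $m$. To the right of $m$, set it equal to
$$
c_0\big(e^{ry/2}+e^{rm}e^{-ry/2}\big)\ \text{ on }[m,2B],\qquad
\frac12-\frac{2c_0}r\big(e^{rB}-e^{rm}e^{-rB}\big)\ \text{ on }(2B,2B+1],
$$
and to zero beyond. These pieces integrate to $1/2$. Choose $c_0>0$ so small that the second expression is at least $1/4$. The error is bounded, and Condition B holds for small $\kappa$.

The first expression equals $2c_0e^{rm/2}\cosh\{r(y-m)/2\}$, which is itself symmetric about $m$. Since $2m\le2B$, it gives the density on all of $[0,2B]$. The density on $(0,\infty)$ is thus affine in $e^{rm}$, and so is the remaining mass at zero. Use $r=1$ for treated observations and $r=2$ for all others, and put $\lambda=1$.

**Step 4. Matching the distributions.** Let $v=e^{\lambda\beta_b}$. In both models, the law of the outcomes in group $b$ is
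$$
(M_0+e^{\lambda\theta}v\,M_1)\otimes(M_2+v^2M_3)^{\otimes T}
$$
for fixed signed measures $M_0,\dots,M_3$. If $v$ is drawn from $\nu$, the mixture depends on $(\theta,\nu)$ only through
$$
\int v^{2j}d\nu\quad\text{and}\quad e^{\lambda\theta}\int v^{2j+1}d\nu,\qquad j=0,\dots,T. \tag{16}
$$
Let $\nu_0$ be uniform on $[1,e^{\lambda(B-4\delta)/2}]$, and let $\theta_*=e^{-CT}$ with $C$ large. Apply Lemma 4 with $D=2T+1$, $\eta_j=0$ for even $j$, and $\eta_j=e^{-\lambda\theta_*}-1$ for odd $j$. Then $(0,\nu_0)$ and $(\theta_*,\nu_1)$ give the same values in (16).

Drawing the $\beta_b$ independently across groups produces two priors with the same distribution of the whole sample. Rescaling $d$ turns $\theta_*$ into $\theta_1=\theta_*(12N/p)^{-1/2}\ge e^{-CN/p}$. This proves Theorem 2.

**Step 5. The lower bound in Theorem 1.** Take $p=\lfloor hN/360\rfloor$. For large $N$, it lies in $[\sqrt N,N/4]$ and is at least $hN/720$. Theorem 2 gives $R_N(h)\ge\theta_1/2\ge ce^{-C/h}$.

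On the same design, fix $\beta=0$ and compare $\theta=0$ with $\theta=c_1/\sqrt N$. In Steps 2 and 3, the likelihood ratio between the censored laws at $m$ and $m'$ is $1+O(|m-m'|)$, uniformly on their common support. The Kullback–Leibler divergence between the two samples is therefore at most $C\sum_id_i^2c_1^2/N=12Cc_1^2$. For small $c_1$, Pinsker's inequality and the two-point bound give $R_N(h)\ge cN^{-1/2}$. ∎

#### A.6.3 Other errors and treatment shares

In Model I, suppose that $P(\epsilon>u)$ is a polynomial of degree $K$ in $e^{-\lambda u}$ for $u\ge-B$. Such laws approximate the normal law with $\tau$-quantile zero in total variation. To see this, approximate the density of $e^{-\lambda\epsilon}$ on $[0,e^{2\lambda B}]$ by a positive polynomial with the same mass, and recenter.

Fix $T$. Give each group $T$ treated members with control value one and $T$ untreated members with control value $KT+1$. Restrict $\beta_b$ to an interval short enough to keep all indices in $[4\delta,B]$. The law of a group is a linear combination of fixed signed measures with coefficients
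$$
e^{r\lambda\theta}v^{r+(KT+1)j},\qquad 0\le r,j\le KT.
$$
The exponent of $v$ determines $r$. So Lemma 4 applies with $\eta_{r+(KT+1)j}=e^{-r\lambda\theta_*}-1$, for some $\theta_*>0$ that does not depend on $N$. As in Step 4, $\theta=0$ and $\theta=\theta_*$ cannot be distinguished at any sample size.
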